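# Minimax Bounds and Inefficiency of the Kernel Estimate of the Conditional Distribution Function under Mixed Smoothness for Quasi-associated Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the double kernel estimate of a conditional distribution function $F^x(y)$ can be improved. The covariate is Hilbertian, with small ball probabilities of order $h^\rho$. The data are quasi-associated, with exponentially decaying covariances and a joint small ball bound. Accuracy is measured by the radius of an equal-tailed confidence interval.

When the distribution function and its second derivative in $y$ are both Lipschitz in the covariate at $x$, we find the exact local minimax constant. It is strictly smaller than that of every double kernel estimate with a nonincreasing compactly supported kernel and deterministic bandwidths. Explicit examples show that the efficiency of the best such estimate can be arbitrarily close to zero. When only the conditional density, or only its derivative, is Lipschitz in the covariate and the density has a polynomial envelope, we find the minimax rate. All these kernel estimates miss it by a power of $n$. The improved estimates use the parameters of the class.

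**Keywords:** Conditional distribution function; minimax lower bound; mixed smoothness; asymptotic normality; small ball probabilities; quasi-associated data.

## 1. Introduction

Conditional quantiles and prediction intervals for functional data are built from the conditional distribution function; see Ferraty and Vieu (2006). Its standard estimate is the double kernel estimate of Ferraty, Laksaci and Vieu (2006). Ezzahrioui and Ould-Saïd (2008) studied its asymptotic normality under mixing.

Quasi-association, due to Bulinski and Suquet (2001), covers positively associated, negatively associated and Gaussian sequences. Douge (2010, 2018) developed it in Hilbert spaces. Daoudi and Mechab (2019) stated a central limit theorem for the double kernel estimate in that setting, and two features of their paper suggest our problem.

The first is their limiting variance, in which the Bernoulli variance $F^x(y)(1-F^x(y))$ is multiplied by $\int H'^2$, where $H$ smooths the response. This suggests that a suitable treatment of the response could reduce the variance by any factor. For the kernel estimate the factor cannot be correct: replacing $H(t)$ by $H(ct)$ and $h_H$ by $ch_H$ leaves the estimate unchanged and multiplies $\int H'^2$ by $c$.

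The second is their hypothesis (H2). It controls the variation in $x$ of both $F^x(y)$ and $\partial_y^2F^x(y)$, and serves there only to expand the bias. We show that a uniform version of this mixed smoothness condition does permit a first-order gain over the Bernoulli variance, by other estimators.

Earlier work points towards the optimality of kernel estimates. Chagny and Roche (2014) proved that one attains the minimax rate under a Hölder condition in a functional covariate. The variance reduction from smoothing the response found by Hansen (2004) has relative order $h_H$, so it vanishes in the limit. For a Lipschitz regression function, triangular kernel weights are optimal including the constant (Sacks and Ylvisaker, 1978; Armstrong and Kolesár, 2018).

Under the hypotheses of Section 3, we prove the following.

- With the uniform version of (H2), the usual rate $n^{-1/(\rho+2)}$ cannot be improved, but the constant always can, and we identify the best constant (Theorem 4.1).
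- For a family of symmetric compactly supported response laws, the efficiency of the best kernel estimate has a closed form. It equals $8/9$ for a uniform response when $\rho=1$, and its infimum over the family is $0$ (Section 5).
- If the bound on the variation of the distribution function itself is replaced by a polynomial tail bound, the loss of the kernel estimate becomes a power of $n$ (Theorem 4.2).

To our knowledge these results are new for independent observations too. The duality between linear estimates and least favourable pairs follows Donoho and Liu (1991) and Donoho (1994). Combining several resolutions under mixed smoothness is an idea that goes back to Smolyak (1963).

**Definition 1.1.** *A square integrable sequence $(Z_i)$ in $\mathbb R^d$ is quasi-associated if, for finite disjoint sets $S,S'$ and bounded Lipschitz functions $u,u'$,*
$$|\mathrm{Cov}(u(Z_i,i\in S),u'(Z_j,j\in S'))|\le \mathrm{Lip}(u)\mathrm{Lip}(u')\sum_{i\in S}\sum_{j\in S'}\lambda_{i,j},$$
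*where $\lambda_{i,j}=\sum_{k,l}|\mathrm{Cov}(Z_i^k,Z_j^l)|$ and Lipschitz constants refer to the $\ell^1$ norm. A Hilbertian sequence is quasi-associated if this holds for its first $d$ coordinates in a given orthonormal basis, for every $d$.*

Sections 2 and 3 give the model and the hypotheses. Section 4 states the theorems and reduces them to lemmas. Section 5 treats explicit examples, Section 6 proves the lemmas, and Section 7 concludes.

## 2. The model

Let $Z_i=(X_i,Y_i)$ be strictly stationary in $\mathcal H\times\mathbb R$, where $\mathcal H$ is a separable Hilbert space. Fix $x\in\mathcal H$, $y\in\mathbb R$ and a semi-metric $d$ such that $d(x,\cdot)$ is Lipschitz, for example $d(x,x')=|\langle x-x',\alpha\rangle|$. Put
$$D_i=d(x,X_i),\qquad \phi(h)=\mathbb P(D_1\le h),\qquad G(s,t)=\mathbb P(Y_1\le t\mid D_1=s).$$
We work with a version of $G$ such that $G(0,\cdot)=F^x$, and write
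$$\Phi(s,t)=G(s,t)-F^x(t).$$
The functions $\Phi_l(s)$ in (H2) of Daoudi and Mechab correspond to $\partial_t^l\Phi(s,y)$.

The double kernel estimate is
$$\widehat F^x(y)=\frac{\sum_{i=1}^nK(D_i/h_K)\,H((y-Y_i)/h_H)}{\sum_{i=1}^nK(D_i/h_K)},\qquad \frac00:=0. \tag{1}$$
Let $K_*(s)=(1-s)_+$, and let $H_*$ be the uniform distribution function on $[-1,1]$. We write $\widehat F(t;h)$ for (1) evaluated at $t$, with $K=K_*$, $H=H_*$, $h_K=h$ and $h_H=1/n$.

Fix $\gamma\in(0,1/2)$. Let $N$ be the standard normal distribution function and $z=N^{-1}(1-\gamma)$. The *radius* of an estimator $T=T(Z_1,\dots,Z_n)$ over a class $\mathcal A$ of laws is
$$r(T,\mathcal A)=\inf\big\{r\ge0:\ P(T-F^x(y)>r)\le\gamma\ \text{ and }\ P(T-F^x(y)<-r)\le\gamma\ \text{ for all }P\in\mathcal A\big\}.$$
The minimax radius is $R_n(\mathcal A)=\inf_Tr(T,\mathcal A)$, the infimum being over all estimators.

## 3. Notations and hypotheses

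The law of $X_1$ and the constants in the hypotheses are fixed. The letters $c,C$ denote positive constants that depend neither on $n$ nor on the law within a class.

**(A1)** $\phi(h)\sim c_0h^\rho$ as $h\to0$, with $c_0,\rho\in(0,\infty)$.

**(A2)** For finite disjoint $S,S'$ and bounded real functions $u,u'$ that are Lipschitz for the sum of the norms,
$$|\mathrm{Cov}(u(Z_i,i\in S),u'(Z_j,j\in S'))|\le C_1\mathrm{Lip}(u)\mathrm{Lip}(u')\sum_{i\in S}\sum_{j\in S'}e^{-a|i-j|},\qquad a>0.$$

**(A3)** $\mathbb P(D_i\le h,D_j\le h)\le C_2\phi(h)^2$ for $i\ne j$ and $h>0$, with $C_2\ge1$.

**(A4)** In (1), $K$ is bounded, nonincreasing on $[0,\infty)$, positive on $[0,1)$ and zero on $(1,\infty)$. The function $H$ is a continuous distribution function. The bandwidths are arbitrary deterministic positive sequences.

A *kernel estimate* will always mean (1) under (A4).

For the first class, fix a reference distribution function $F$ with density $f$. Fix a compact interval $I=[t_-,t_+]$, with $y$ in its interior, on which $f$ is continuous and positive. Given $L_0,L_2>0$, let $\mathcal B$ be the set of $\psi\in C^1(I)$ such that
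$$|\psi|\le L_0,\qquad \mathrm{Lip}(\psi')\le L_2,\qquad \psi(t_\pm)=0\ \text{ whenever }F(t_\pm)\in\{0,1\}.$$

**(A5)** $\Phi(s,\cdot)|_I\in s\mathcal B$ for all $s>0$. On $I$, $|F^x-F|\le1/\log n$ and $\mathrm{Lip}(F^x)\le1+\max_If$.

For the second class, fix $l\in\{1,2\}$, $p>0$, $M\ge p$ and $L_l>0$.

**(A6)** For all $s\ge0$, $G(s,\cdot)$ has a density $f_s(t)\le M(1+|t-y|)^{-p-1}$. If $l=1$, then $\sup_{\mathbb R}|f_s-f_0|\le L_1s$. If $l=2$, then $\mathrm{Lip}(f_s-f_0)\le L_2s$ on $\mathbb R$.

Let $\mathcal P_n$ be the class of laws satisfying (A1)–(A3) and (A5). Let $\mathcal Q$ be the class satisfying (A1)–(A3) and (A6). For $\mathcal Q$, the reference law $F$ is the one with density $\frac p2(1+|t-y|)^{-p-1}$. In both cases $v=F(y)(1-F(y))$.

Put $\beta(s)=s^\rho$, $\kappa=2/((\rho+1)(\rho+2))$ and $h_n=(z^2/(c_0n))^{1/(\rho+2)}$. For continuous compactly supported $k$ on $[0,\infty)$, (A1) gives
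$$\frac{\mathbb E\,k(D_1/h_n)}{\phi(h_n)}\to\int_0^\infty k\,d\beta,\qquad n\phi(h_n)h_n^2\to z^2. \tag{2}$$
For $\delta\ge0$ and $b>0$, direct integration gives
$$\int_0^\infty(\delta-bs)_+^2\,d\beta(s)=\kappa\,\delta^{\rho+2}b^{-\rho}. \tag{3}$$

We now define the constants attached to $\mathcal P_n$. Let $\mathbb L$ be the space of centred functions in $L^2(F)$ that are constant on each of the two half-lines outside $I$. From now on $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\mathbb L$. For $t\in I$, put $e_t=\mathbf 1_{(-\infty,t]}-F(t)$. For $\psi\in\mathcal B$, define
$$\dot\psi=\frac{\psi(t_-)}{F(t_-)}\ \text{ to the left of }I,\qquad \dot\psi=\frac{\psi'}f\ \text{ on }I,\qquad \dot\psi=-\frac{\psi(t_+)}{1-F(t_+)}\ \text{ to the right of }I.$$
Then $\dot\psi\in\mathbb L$ and $\langle e_t,\dot\psi\rangle=\psi(t)$. The set $\mathcal C=\{\dot\psi:\psi\in\mathcal B\}$ is convex and symmetric. By the Arzelà–Ascoli theorem it is compact for the uniform norm, and hence in $\mathbb L$. Set
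$$\sigma(g)=\max_{k\in\mathcal C}\langle g,k\rangle,\qquad L=\sigma(e_y)=\max_{\psi\in\mathcal B}\psi(y),\qquad \mathcal E(g)=\int_0^\infty\mathrm{dist}(g,s\mathcal C)^2\,d\beta(s),$$
and
$$\Lambda=\sup\{\langle e_y,g\rangle:\ g\in\mathbb L,\ \mathcal E(g)\le1\},\qquad \Lambda_K=\big(vL^\rho/\kappa\big)^{1/(\rho+2)}.$$

### Comments on the hypotheses

Hypothesis (A1) holds with $\rho=1$ for $d(x,x')=|\langle x-x',\alpha\rangle|$ when $\langle X_1,\alpha\rangle$ has a density that is continuous and positive at $\langle x,\alpha\rangle$. It holds likewise with $\rho=q$ for a fixed projection on $q$ directions. It excludes exponentially small ball probabilities.

By Lemma 6.1, (A2) holds for quasi-associated data under hypothesis (H6) of Daoudi and Mechab, and (A3) corresponds to their (H7). Independent data satisfy both without any moment condition. All our lower bounds use independent data.

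A minimax statement needs uniform bounds, so (A5) replaces the differentiability of $\Phi_0,\Phi_2$ at $0$ by bounds $|\Phi_l(s)|\le L_ls$ near $y$. The endpoint condition in $\mathcal B$ is automatic when the response cannot cross that endpoint. Hypothesis (A6) keeps a single derivative bound, on the whole line.

## 4. Main Results: Minimax Constant and Minimax Rates

**Theorem 4.1.** *For the class $\mathcal P_n$, the following hold as $n\to\infty$.*

*(i) $R_n(\mathcal P_n)/h_n\to\Lambda$. For each $\varepsilon>0$, an asymptotically normal finite linear combination of kernel estimates has radius at most $(\Lambda+\varepsilon)h_n$ for large $n$.*

*(ii) Every kernel estimate satisfies $\liminf r(\widehat F^x(y),\mathcal P_n)/h_n\ge\Lambda_K$. For $\widehat F(y;\Lambda_Kh_n/L)$, the ratio converges to $\Lambda_K$.*

*(iii) $0<\Lambda<\Lambda_K$.*

We call
$$\mathrm{eff}=(\Lambda/\Lambda_K)^{\rho+2}\in(0,1)$$
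the efficiency of the best kernel estimate. An optimal estimator needs only this fraction of the sample to reach the same radius. Equivalently, it behaves like the best kernel estimate with the variance $v$ replaced by $\mathrm{eff}\cdot v$.

**Theorem 4.2.** *For the class $\mathcal Q$, we have $R_n(\mathcal Q)\asymp r_n$, where*
$$r_n=\begin{cases}n^{-1/(\rho+2)},&p>l\rho,\\[2pt] \big((\log n)^{\rho+1}/n\big)^{1/(\rho+2)},&p=l\rho,\\[2pt] n^{-p/(l\rho+p(\rho+1))},&p<l\rho.\end{cases}$$
*Every kernel estimate has radius at least $c\tilde r_n$ for large $n$, where*
$$\tilde r_n=n^{-p/(l\rho+p(\rho+2))},$$
*and one kernel estimate attains this order.*

In all three cases $\tilde r_n/r_n$ exceeds a positive power of $n$ for large $n$. For example, take $\rho=1$ and a conditional density that is Lipschitz in the covariate ($l=1$). With $p=2$ the two rates are $n^{-1/3}$ and $n^{-2/7}$. With Cauchy-type tails ($p=1$) they are $(\log^2n/n)^{1/3}$ and $n^{-1/4}$.

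**Proof of Theorem 4.1.** For $b>0$ let $K_b(s)=(\rho+1)b^{-\rho}K_*(s/b)$, so that $\int K_b\,d\beta=1$. An *elementary weight* is a finite sum
$$w(s)=\sum_jc_jK_{b_j}(s)\,e_{t_j},\qquad c_j\in\mathbb R,\quad b_j>0,\quad t_-<t_j<t_+.$$
We attach to it
$$T_w=\sum_jc_j\widehat F(t_j;b_jh_n),\qquad B(w)=\int s\,\sigma(w(s))\,d\beta(s),\qquad V(w)=\int\|w(s)\|^2d\beta(s).$$
We call $w$ *balanced* if $\int w\,d\beta=e_y$. The theorem follows from four lemmas.

**Lemma 4.1.** *Let $w$ be balanced. Along any sequence of laws $P_n\in\mathcal P_n$, there are numbers $B_n$ with $|B_n|\le(B(w)+o(1))h_n$ such that*
$$\sqrt{n\phi(h_n)}\,\big(T_w-F^x(y)-B_n\big)\xrightarrow{\mathcal D}\mathcal N(0,V(w)).$$

**Lemma 4.2.** *The supremum defining $\Lambda$ is attained, and $0<\Lambda<\Lambda_K$. Moreover,*
$$\inf\{B(w)+\sqrt{V(w)}:\ w\text{ balanced}\}\le\Lambda.$$

**Lemma 4.3.** $\liminf R_n(\mathcal P_n)/h_n\ge\Lambda$.

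**Lemma 4.4.** *Let $\mathcal A_n$ be $\mathcal P_n$ or $\mathcal Q$, with its reference law $F$. Suppose that for large $n$ it contains the two i.i.d. laws under which $Y_1$, given $X_1$, has distribution function $F\pm a_n(D_1)\psi_n$. Assume that $\psi_n(y)=1$, that the $\psi_n$ are equicontinuous at $y$ with uniformly bounded total variation, and that*
$$\sup|a_n|\to0,\qquad \limsup n\,\mathbb Ea_n(D_1)^2<z^2v.$$
*Then every kernel estimate satisfies $r(\widehat F^x(y),\mathcal A_n)\ge\min\{a_n(0),1/(2\log n)\}$ for large $n$.*

Lemma 4.1 holds along every sequence of laws, and $\sqrt{n\phi(h_n)}\sim z/h_n$. Hence
$$\limsup r(T_w,\mathcal P_n)/h_n\le B(w)+\sqrt{V(w)}. \tag{4}$$
Together with Lemmas 4.2 and 4.3, this proves (i) and (iii).

For (ii), choose $\psi\in\mathcal B$ with $\psi(y)=L$, and extend it to $\mathbb R$ by $\psi(t)=\int_{-\infty}^t\dot\psi\,dF$. For $0<\delta<\Lambda_K$, take
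$$\psi_n=\psi/L,\qquad a_n(s)=(\delta h_n-Ls)_+.$$
The two conditional laws have densities $f\cdot(1+O(h_n))$, and $\Phi(s,\cdot)=\mp\min(s,\delta h_n/L)\psi$. They therefore belong to $\mathcal P_n$ for large $n$. By (2) and (3),
$$n\,\mathbb Ea_n(D_1)^2\to z^2\kappa\delta^{\rho+2}L^{-\rho}<z^2v.$$
Lemma 4.4 gives the lower bound as $\delta\uparrow\Lambda_K$.

Finally, for $w=K_be_y$ with $b=\Lambda_K/L$,
$$B(w)=\frac{\rho Lb}{\rho+2}=\frac{\rho\Lambda_K}{\rho+2},\qquad \sqrt{V(w)}=(\rho+1)\sqrt{v\kappa b^{-\rho}}=\frac{2\Lambda_K}{\rho+2}.$$
Thus (4) completes the proof. ∎

**Proof of Theorem 4.2.** When dealing with $\mathcal Q$, we translate the response so that $y=0$. Let $J$ be the least integer with $2^{-Jp}\le r_n$. For $0\le j\le J$, put
$$b_j=2^j,\qquad \Sigma=\sum_{j=0}^Jb_j^{(l\rho-p)/(\rho+1)},\qquad \omega_j=\frac{b_j^{(l\rho-p)/(\rho+1)}}{\Sigma},\qquad h_{nj}=r_n\omega_jb_j^{-l}.$$
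In the three cases, $\Sigma^{\rho+1}$ has order $1$, $(\log n)^{\rho+1}$ and $r_n^{1-l\rho/p}$ respectively. Hence $nr_n^{\rho+2}\asymp\Sigma^{\rho+1}$ in each case. It follows that, uniformly in $j$,
$$\sum_j\omega_j=1,\qquad \sum_jb_j^lh_{nj}=r_n,\qquad \frac{b_j^{-p}}{n\phi(h_{nj})}\asymp\omega_jr_n^2. \tag{5}$$

Fix a smooth even function $\chi$, nonincreasing on $[0,\infty)$, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $\chi_j=\chi(\cdot/b_j)$, $\chi_{-1}=0$, and
$$k_j(t)=(2H_*(-nt)-1)\,(\chi_j(t)-\chi_{j-1}(t)).$$
Our estimator gives each dyadic range of the response its own covariate bandwidth:
$$T^*=\frac12+\frac12\sum_{j=0}^J\frac{\sum_iK_*(D_i/h_{nj})\,k_j(Y_i)}{\sum_iK_*(D_i/h_{nj})}.$$

**Lemma 4.5.** *We have $r(T^*,\mathcal Q)\le Cr_n$ and $r\big(\widehat F(0;\tilde r_n^{\,1+l/p}),\mathcal Q\big)\le C\tilde r_n$ for large $n$.*

**Lemma 4.6.** *We have $R_n(\mathcal Q)\ge cr_n$ for large $n$. Moreover, the conditions of Lemma 4.4 can be met in $\mathcal Q$ with $a_n(0)=c\tilde r_n$.*

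Lemmas 4.4–4.6 give all the assertions. ∎

## 5. Application to explicit models

**Proposition 5.1.** *Let $y=0$ and $I=[-R,R]$. Let $f$ be even, positive and $C^1$ on $I$, and zero outside $I$. Assume that $L_0\ge L_2R^2/2$ and*
$$-(2\rho+1)\le uf'(u)/f(u)\le1\qquad(0<u<R).$$
*Then*
$$\mathrm{eff}=R^{-2\rho}\Big(\int_{-R}^R\big(|t|^\rho f(t)\big)^{1/(\rho+1)}dt\Big)^{\rho+1}.$$

**Proof.** The conditions $\psi(\pm R)=0$ and $\mathrm{Lip}(\psi')\le L_2$ imply $|\psi(t)|\le L_2(R^2-t^2)/2$, and equality is possible. Thus $L=L_2R^2/2$, $v=1/4$, and $\mathcal C$ consists of the functions $m/f$ with $\int_Im=0$ and $\mathrm{Lip}(m)\le L_2$.

For $g\in\mathbb L$, put $k_g(u)=f(u)(g(-u)-g(u))/2$. Then $\langle e_0,g\rangle=\int_0^Rk_g$. If $g'\in s\mathcal C$, then $|k_{g'}(u)|\le sL_2u$. Keeping only the odd part of $g-g'$ gives
$$\mathrm{dist}(g,s\mathcal C)^2\ge2\int_0^R\frac{(|k_g(u)|-sL_2u)_+^2}{f(u)}\,du. \tag{6}$$
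Let $q(u)=(u^\rho f(u))^{1/(\rho+1)}$ and $Q=\int_0^Rq$. By (3) and Hölder's inequality,
$$\mathcal E(g)\ge\frac{2\kappa}{L_2^\rho}\int_0^R\frac{|k_g|^{\rho+2}}{q^{\rho+1}}\ge\frac{2\kappa}{L_2^\rho}\,\frac{|\langle e_0,g\rangle|^{\rho+2}}{Q^{\rho+1}}. \tag{7}$$

Now take $g$ odd with $k_g=\tau q$, where $\tau>0$. Hölder's inequality is then an equality. The condition on $f$ says that $|q'(u)|\le q(u)/u$. Hence $|\tau q'|\le sL_2$ wherever $\tau q\le sL_2u$, and so $\min(\tau q(u),sL_2u)$ is $sL_2$-Lipschitz. This minimum equals $k_{g'}$ for an odd $g'\in s\mathcal C$, which gives equality in (6).

Both inequalities in (7) are therefore attained, and $\Lambda^{\rho+2}=L_2^\rho Q^{\rho+1}/(2\kappa)$. Dividing by $\Lambda_K^{\rho+2}=(L_2R^2/2)^\rho/(4\kappa)$ gives the formula. ∎

The following laws satisfy the condition on $f$. The two upper bounds use $1+t^2\ge t^2$.

| Density on $[-R,R]$ | $\rho$ | Efficiency of the best kernel estimate |
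|---|---|---|
| uniform | $1$ | $8/9$ |
| uniform | any | $2^\rho\big(\frac{\rho+1}{2\rho+1}\big)^{\rho+1}$ |
| proportional to $(1+t^2)^{-1}$ | $1$ | at most $8/(R\arctan R)$ |
| proportional to $(1+t^2)^{-1/2}$ | any | at most $(1+1/\rho)^{\rho+1}/(2\,\mathrm{arsinh}\,R)$ |

Letting $R\to\infty$ shows that, for every $\rho$, the efficiency can be arbitrarily close to zero.

The extremal function explains the gain. Its residual $(\tau q(u)-sL_2u)_+$ is a triangular kernel in $s$, whose bandwidth at the response value $t$ is proportional to $(f(t)/|t-y|)^{1/(\rho+1)}$. Responses near $y$ should thus be collected from a larger ball. As in Abramson (1982), the bandwidth depends on the observation, but here the response determines the covariate bandwidth.

## 6. Auxiliary results and proofs

We begin with three general tools.

**Lemma 6.1** (Douge, 2010; 2018, Lemma 3.1). *A quasi-associated Hilbertian sequence satisfies the inequality of Definition 1.1 for bounded functions that are Lipschitz for the sum of the Hilbert norms, with $\lambda_{i,j}$ summed over all coordinates.*

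In particular, $\lambda_{i,j}\le C_1e^{-a|i-j|}$ implies (A2).

**Lemma 6.2.** *Assume (A2). Let $\xi_i=\xi(D_i,Y_i)$, where $\xi$ is bounded, may depend on $n$, and has Lipschitz constant at most a fixed power of $n$. Put $S_n=\sum_{i\le n}\xi_i$ and*
$$\Delta=n\log n\,\Big(\sup_{k\ge2}\mathbb E|\xi_1\xi_k|+(\mathbb E|\xi_1|)^2\Big)+n^{-2}.$$
*Then*
$$\mathrm{Var}\,S_n\le n\mathbb E\xi_1^2+C\Delta,\qquad \big|\mathbb Ee^{itS_n}-(\mathbb Ee^{it\xi_1})^n\big|\le Ct^2\Delta.$$

**Proof.** Choose $m=O(\log n)$ with $\mathrm{Lip}(\xi)^2e^{-am}\le n^{-3}$. For the variance, bound the covariances at lags below $m$ directly, and the others by (A2).

For the characteristic function we telescope, as in Newman (1984). The difference is at most
$$\sum_{k\le n}\big|\mathrm{Cov}(e^{itS_{k-1}},e^{it\xi_k}-1)\big|,$$
where the covariance is bilinear. Since $|e^{iu}-e^{iu'}|\le|u-u'|$, replacing $S_{k-1}$ by $S_{(k-m)_+}$ changes the $k$th term by at most
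$$mt^2\Big(\sup_{j\ge2}\mathbb E|\xi_1\xi_j|+(\mathbb E|\xi_1|)^2\Big).$$
By (A2), applied to real and imaginary parts, the remaining covariance is at most $Ct^2n^{-3}$. ∎

**Lemma 6.3.** *Let $P_\pm\in\mathcal A$ have $F^x(y)=\theta\pm\delta$. If $P_-(T>\theta)+P_+(T\le\theta)>2\gamma$, then $r(T,\mathcal A)\ge\delta$.*

**Proof.** If $r(T,\mathcal A)<\delta$, each of the two probabilities is at most $\gamma$. ∎

### 6.1 Proof of Lemma 4.1

The functions $e_t$, $t_-<t<t_+$, are linearly independent because they jump at different points. Thus the identity $\sum_jc_je_{t_j}=e_y$ implies $\sum_jc_jF^x(t_j)=F^x(y)$, whatever $F^x$ is.

Write $\phi_n=\phi(h_n)$, $K_{ij}=K_{b_j}(D_i/h_n)$, $H_{ij}=H_*(n(t_j-Y_i))$ and $\mu_j=\mathbb E(K_{1j}H_{1j})/\mathbb EK_{1j}$. Put
$$U_j=\frac1{n\phi_n}\sum_iK_{ij}(H_{ij}-\mu_j),\qquad A_j=\frac1{n\phi_n}\sum_iK_{ij}.$$
When $A_j>0$ we have $\widehat F(t_j;b_jh_n)=\mu_j+U_j/A_j$. Also $\mathbb EU_j=0$, and $\mathbb EA_j\to1$ by (2). By Lemma 6.2 and (A3), both variables have variance $O(1/(n\phi_n)+\log n/n)=O(h_n^2)$. Hence
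$$T_w=\sum_jc_j\mu_j+\sum_jc_jU_j+o_P(h_n).$$

*Bias.* By (A5), $G(s,\cdot)$ is Lipschitz on $I$, uniformly for $s\le1$. Therefore $\mathbb E(H_{1j}\mid D_1=s)=G(s,t_j)+O(1/n)$, and
$$\mu_j=F^x(t_j)+\phi_n^{-1}\mathbb E\big[K_{1j}\Phi(D_1,t_j)\big]+o(h_n).$$
Write $\Phi(s,\cdot)=s\psi_s$ on $I$, with $\psi_s\in\mathcal B$. Then
$$\Big|\sum_jc_jK_{b_j}(s/h_n)\Phi(s,t_j)\Big|=s\,|\langle w(s/h_n),\dot\psi_s\rangle|\le s\,\sigma(w(s/h_n)).$$
By (2), the number $B_n=\sum_jc_j\mu_j-F^x(y)$ satisfies the stated bound.

*Normality.* We have $\sqrt{n\phi_n}\sum_jc_jU_j=\sum_i\xi_i$, where
$$\xi_i=(n\phi_n)^{-1/2}\sum_jc_jK_{ij}(H_{ij}-\mu_j).$$
These variables are centred, and $|\xi_i|\le C(n\phi_n)^{-1/2}\mathbf 1\{D_i\le Ch_n\}$. Uniformly for $s\le Ch_n$,
$$\mathbb E[(H_{1j}-\mu_j)(H_{1k}-\mu_k)\mid D_1=s]\to F(t_j\wedge t_k)-F(t_j)F(t_k)=\langle e_{t_j},e_{t_k}\rangle.$$
Hence $n\mathbb E\xi_1^2\to V(w)$. Lindeberg's theorem gives $(\mathbb Ee^{it\xi_1})^n\to e^{-t^2V(w)/2}$. By (A3), Lemma 6.2 applies with $\Delta=O(\phi_n\log n)\to0$, which finishes the proof. ∎

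### 6.2 Proof of Lemma 4.2

*Attainment.* The functional $\mathcal E$ is convex, and it is lower semicontinuous by Fatou's lemma. Since $\mathrm{dist}(g,s\mathcal C)\ge\|g\|-Cs$, the set $\{\mathcal E\le1\}$ is bounded. It is therefore weakly compact, and a maximizer $g$ exists. Moreover $\mathcal E$ is finite on $\mathcal C$ and homogeneous of degree $\rho+2$. As $L>0$, this gives $\Lambda>0$.

*Strict inequality.* For $k\in s\mathcal C$ we have $\sqrt v\,\|g-k\|\ge\langle e_y,g-k\rangle\ge\Lambda-Ls$. Thus
$$\mathrm{dist}(g,s\mathcal C)\ge(\Lambda-Ls)_+/\sqrt v. \tag{8}$$
By (3), it follows that $1\ge\mathcal E(g)\ge(\Lambda/\Lambda_K)^{\rho+2}$.

Suppose that $\Lambda=\Lambda_K$. Both sides of (8) are continuous in $s$, so they must agree for all $s\ge0$. At $s=0$, equality in the Cauchy–Schwarz inequality gives $g=\Lambda e_y/v$. At $s=\Lambda/L$, we get $g\in s\mathcal C$. But the elements of $\mathcal C$ are continuous on $I$, whereas $e_y$ jumps at $y$. This contradiction proves $\Lambda<\Lambda_K$.

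*Duality.* Let $\mathbb L_0$ be the span of the $e_t$, $t_-<t<t_+$. It is dense in $\mathbb L$: if $k\in\mathbb L$ is orthogonal to it, then $\int_{-\infty}^tk\,dF=0$ on $I$, and so $k=0$. For $k\in\mathbb L_0$, define
$$\nu(k)=\inf\Big\{B(w)+\sqrt{V(w)}:\ w\text{ elementary},\ \int w\,d\beta=k\Big\}.$$
This is a seminorm, and the choice $w(s)=K_1(s)k$ shows that $\nu(k)\le C\|k\|$. By the Hahn–Banach and Riesz theorems, there is $g_*\in\mathbb L$ with $\langle g_*,e_y\rangle=\nu(e_y)$ and $\langle g_*,\cdot\rangle\le\nu$ on $\mathbb L_0$. Thus every elementary $w$ satisfies
$$\int\langle g_*,w(s)\rangle\,d\beta(s)-B(w)\le\sqrt{V(w)}. \tag{9}$$

Fix $s_0>0$. The kernels $K_b$, $b\le s_0$, span the continuous piecewise linear functions on $[0,s_0]$ that vanish at $s_0$. Hence the elementary weights supported in $[0,s_0]$ are dense in $L^2([0,s_0],\beta;\mathbb L)$. Both sides of (9) are continuous on this space, so (9) holds throughout it.

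Let $\pi_s$ be the metric projection onto $s\mathcal C$, and take $w(s)=(g_*-\pi_sg_*)\mathbf 1\{s\le s_0\}$. The characterization of the projection gives $s\,\sigma(w(s))=\langle w(s),\pi_sg_*\rangle$. The left side of (9) is then $V(w)$, so $V(w)\le1$. Letting $s_0\to\infty$ yields $\mathcal E(g_*)\le1$. Consequently $\nu(e_y)=\langle g_*,e_y\rangle\le\Lambda$. ∎

### 6.3 Proof of Lemma 4.3

Let $g$ be the maximizer from Lemma 4.2. The distance $\|g-\pi_sg\|$ is nonincreasing in $s$ and $\mathcal E(g)<\infty$, so $\pi_sg\to g$ as $s\to\infty$. Fix $\eta\in(0,1)$ and $s_0$ large enough that $\langle e_y,\pi_{s_0}g\rangle>0$. Put
$$u_s=\eta\,(\pi_{s_0}g-\pi_{s\wedge s_0}g).$$
These functions are uniformly bounded and vanish for $s\ge s_0$. Since $\pi_sg=s\pi_1(g/s)$, the map $s\mapsto u_s$ is continuous in $\mathbb L$. By compactness of $\mathcal C$, it is also continuous for the uniform norm. The projection $\pi_{s_0}$ is 1-Lipschitz and fixes $\pi_sg$ for $s\le s_0$. Therefore $\|u_s\|\le\eta\|g-\pi_sg\|$, and
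$$0<\tau^2:=z^2\int\|u_s\|^2d\beta(s)\le\eta^2z^2.$$

Let $P_\pm$ be the i.i.d. laws under which $Y_1$, given $X_1$, has law
$$\big(1\pm h_nu_{D_1/h_n}(t)\big)\,F(dt).$$
For $t\in I$,
$$\Phi(s,t)=\mp\eta h_n\langle e_t,\pi_{(s/h_n)\wedge s_0}g\rangle,$$
and this function of $t$ belongs to $s\mathcal B$. The density of $F^x$ is $f\cdot(1+O(h_n))$. Thus $P_\pm\in\mathcal P_n$ for large $n$, with targets
$$F^x(y)=F(y)\pm\eta h_n\langle e_y,\pi_{s_0}g\rangle.$$

Put $U_i=h_nu_{D_i/h_n}(Y_i)$. Let $\mathbb E_0$ refer to $Y_1\sim F$ independent of $X_1$. Then $n\mathbb E_0U_1^2\to\tau^2$ by (2), and
$$\mathbb E_\pm U_1=\pm\mathbb E_0U_1^2,\qquad \mathbb E_\pm U_1^2=(1+O(h_n))\,\mathbb E_0U_1^2.$$
The log-likelihood ratio is
$$\sum_i\log\frac{1+U_i}{1-U_i}=\sum_i\big(2U_i+O(h_nU_i^2)\big).$$
By Lindeberg's theorem, it converges to $\mathcal N(\pm2\tau^2,4\tau^2)$ under $P_\pm$. By the Neyman–Pearson lemma, the least sum of the two error probabilities of a test tends to $2N(-\tau)>2\gamma$.

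Lemma 6.3 now gives $\liminf R_n(\mathcal P_n)/h_n\ge\eta\langle e_y,\pi_{s_0}g\rangle$. Let $s_0\to\infty$ and $\eta\to1$. ∎

### 6.4 Proof of Lemma 4.4

Write the estimate as $T=\sum_iW_iH_i$, where $H_i=H((y-Y_i)/h_H)$. The weights $W_i\ge0$ depend only on the covariates, and their sum is at most $1$. Put $\theta=F(y)$. Every subsequence has a further subsequence of one of the three types below, so it suffices to treat these.

*Case 1: $h_H\ge c>0$.* Choose $\tau>0$ such that $H(\tau/c)-H(-\tau/c)<(1-2\gamma)/2$ and $f$ is bounded away from zero on $[y-\tau,y+\tau]$. Take a smooth $\psi$ supported in this interval, with $0\le\psi\le1$ and $\psi(y)=1$.

Let $\varepsilon_n=1/\log n$. The i.i.d. laws under which $Y_1$ is independent of $X_1$ and has distribution function $F\pm\varepsilon_n\psi$ belong to $\mathcal A_n$ for large $n$. Couple the two samples by using the same covariates and the quantile transform for the responses. The resulting estimates satisfy $T^+\ge T^-$, and
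$$\mathbb E(T^+-T^-)\le2\varepsilon_n\int\psi(y-h_Hu)\,dH(u)<(1-2\gamma)\varepsilon_n.$$
A radius below $\varepsilon_n/2$ would force $T^+-T^-\ge\varepsilon_n$ with probability at least $1-2\gamma$. This is a contradiction.

In the other two cases, $P_\pm$ are the laws in the statement. By Lemma 6.3, it suffices to prove that
$$\liminf\,\big[P_-(T>\theta)+P_+(T\le\theta)\big]>2\gamma. \tag{10}$$

*Case 2: $n\phi(h_K/2)$ is bounded.* By (A1), $n\phi(h_K)$ is bounded too. Couple the samples with the same covariates, so that each pair of responses differs with conditional probability at most $C\sup|a_n|$. Only indices with $D_i\le h_K$ enter $T$. Hence
$$\mathbb P(T^+\ne T^-)\le Cn\phi(h_K)\sup|a_n|\to0,$$
and the sum in (10) tends to $1$.

*Case 3: $h_H\to0$ and $n\phi(h_K/2)\to\infty$.* Put $|W|^2=\sum_iW_i^2$. Then
$$\frac{\max_iW_i}{|W|}\le\frac{K(0)}{K(1/2)\sqrt{\#\{i:D_i\le h_K/2\}}}\to0\quad\text{in probability.}$$
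Given the covariates, the $H_i$ are independent and lie in $[0,1]$, and their variances tend to $v$ uniformly. Let $m_\pm$ be the conditional means of $T$. The Berry–Esseen inequality gives
$$P_\pm(T\le\theta\mid X_1,\dots,X_n)=N\Big(\frac{\theta-m_\pm}{\sqrt v\,|W|}\Big)+o_P(1).$$
The assumptions on $\psi_n$ imply $\int\psi_n(y-h_Hu)\,dH(u)\to1$. With $A_n=\sum_ia_n(D_i)^2$, the Cauchy–Schwarz inequality then gives
$$|m_+-m_-|=(2+o(1))\Big|\sum_iW_ia_n(D_i)\Big|\le(2+o(1))\,|W|\sqrt{A_n}.$$
For two normal laws of unit variance whose means differ by at most $2d$, the errors of any test sum to at least $2N(-d)$. The sum in (10) is therefore at least $2\,\mathbb EN(-\sqrt{A_n/v})-o(1)$. The function $u\mapsto N(-\sqrt u)$ is convex and decreasing, and $\limsup\mathbb EA_n<z^2v$. Jensen's inequality proves (10). ∎

### 6.5 Proof of Lemma 4.5

The functions $k_j$ are odd and satisfy $\sum_j|k_j|\le1$. Each vanishes for $|t|>2b_j$, and also for $|t|<b_j/2$ if $j\ge1$. Hence (A6) gives
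$$\int|k_j|f_s\le Cb_j^{-p},\qquad \Big|\int k_j(f_s-f_0)\Big|\le Cb_j^ls. \tag{11}$$
For $l=2$, the second bound follows after subtracting the constant $f_s(0)-f_0(0)$, which is permitted because $k_j$ is odd. Also
$$\sum_j\int k_jf_0=2F^x(0)-1+O(n^{-1}+b_J^{-p}).$$

Put
$$V_{ij}=\frac{K_*(D_i/h_{nj})}{\mathbb EK_*(D_1/h_{nj})},\qquad \mu_j=\mathbb E[V_{1j}k_j(Y_1)],\qquad \zeta_{ij}=V_{ij}(k_j(Y_i)-\mu_j).$$
By (A1), $V_{ij}\le C\mathbf 1\{D_i\le h_{nj}\}/\phi(h_{nj})$. By (5) and (11),
$$|\mu_j|\le Cb_j^{-p},\qquad \sum_j\mu_j=2F^x(0)-1+O(r_n).$$
Let $U_j=n^{-1}\sum_i\zeta_{ij}$ and $A_j=n^{-1}\sum_iV_{ij}$. When all the $A_j$ are positive,
$$2(T^*-F^x(0))=\sum_jU_j/A_j+O(r_n). \tag{12}$$

*The linear term.* Since $\sum_j(|k_j|+|\mu_j|)\le C$, the Cauchy–Schwarz inequality and (5) yield
$$\mathbb E\Big(\sum_j|\zeta_{1j}|\Big)^2\le C\sum_j\mathbb E\big[V_{1j}^2(|k_j(Y_1)|+|\mu_j|)\big]\le C\sum_j\frac{b_j^{-p}}{\phi(h_{nj})}\le Cnr_n^2.$$
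If $i\ne i'$ and $h_{nj}\ge h_{nj'}$, then (A3) gives
$$\mathbb E|\zeta_{ij}\zeta_{i'j'}|\le\frac C{\phi(h_{nj})}\,\mathbb P(D_i\le h_{nj},D_{i'}\le h_{nj})^{1/2}\,(\mathbb E\zeta_{1j'}^2)^{1/2}\le C\sqrt n\,r_n.$$
Moreover $\mathbb E|\zeta_{1j}|\le2$ and $J=O(\log n)$, and all Lipschitz constants are bounded by a power of $n$. Since $r_n\ge n^{-1/(\rho+2)}$, Lemma 6.2 gives
$$\mathbb E\Big(\sum_jU_j\Big)^2+\max_j\mathbb EU_j^2\le Cr_n^2+\frac{Cr_n\log^3n}{\sqrt n}\le Cr_n^2.$$

*The denominators.* By (5) and $b_J^{-p}\asymp r_n$, we have $n\phi(h_{nj})\ge c/r_n$. Lemma 6.2 and (A3) then give $\mathbb E(A_j-1)^2\le Cr_n$. Thus $\min_jA_j\ge1/2$ with probability $1-O(r_n\log n)$. On that event,
$$\Big|\sum_jU_j/A_j-\sum_jU_j\Big|\le2\sum_j|U_j||A_j-1|,$$
and the right side has expectation $O(r_n^{3/2}\log n)=o(r_n)$. By (12) and Markov's inequality, $r(T^*,\mathcal Q)\le Cr_n$.

*The kernel estimate.* Integrating $f_s-f_0$ against $\mathrm{sign}(-t)\chi(t/b)$ shows, as in (11), that
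$$|\Phi(s,0)|\le C(b^ls+b^{-p})\qquad\text{for all }b\ge1.$$
Take $b=\tilde r_n^{-1/p}$ and $h=\tilde r_n^{\,1+l/p}$. The ratio of the expected numerator and denominator of $\widehat F(0;h)$ is then $F^x(0)+O(\tilde r_n)$. We also have $n\phi(h)\asymp\tilde r_n^{-2}$. By Lemma 6.2 and (A3), the numerator and denominator, divided by $n\mathbb EK_*(D_1/h)$, have variance $O(\tilde r_n^2)$. Chebyshev's inequality finishes the proof. ∎

### 6.6 Proof of Lemma 4.6

For small $\eta>0$, let $P_\pm$ be the i.i.d. laws under which $Y_1$, given $X_1$, has distribution function $G_\pm(D_1,\cdot)$, where
$$G_\pm(s,t)=F(t)\pm\eta\sum_{j=0}^Jb_j^l(h_{nj}-s)_+\,\chi_j(t).$$
The derivatives of $\chi_j$ are supported in the sets $\{b_j\le|t|\le2b_j\}$, whose interiors are disjoint. Therefore
$$|\partial_t^l\Phi(s,t)|\le\eta s\,\|\chi^{(l)}\|_\infty.$$
The $j$th set has $F$-measure at most $Cb_j^{-p}$. On it,
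$$|f_s/f-1|\le C\eta\,r_n\omega_jb_j^p\,\mathbf 1\{s\le h_{nj}\}\le C\eta.$$
For small $\eta$ we thus have $f/2\le f_s\le3f/2$, and both laws belong to $\mathcal Q$. By (5), their targets are $1/2\pm\eta r_n$.

The Kullback–Leibler divergence between the two samples is at most $n$ times the $\chi^2$ divergence for one observation. By (5), this is at most
$$Cn\eta^2\sum_j\phi(h_{nj})\,r_n^2\omega_j^2b_j^p\le C\eta^2\sum_j\omega_j=C\eta^2.$$
For small $\eta$, Pinsker's inequality makes the total variation distance smaller than $1-2\gamma$. Lemma 6.3 gives $R_n(\mathcal Q)\ge\eta r_n$.

For the second assertion, put
$$b=\tilde r_n^{-1/p},\qquad h=\tilde r_nb^{-l},\qquad a_n(s)=\eta b^l(h-s)_+,\qquad \psi_n=\chi(\cdot/b).$$
As above, $|\partial_t^l\Phi|\le\eta s\|\chi^{(l)}\|_\infty$ and $|f_s/f-1|\le C\eta\tilde r_nb^p=C\eta$. The two laws therefore belong to $\mathcal Q$ for small $\eta$. Each $\psi_n$ equals $1$ on $[-1,1]$ and has total variation $2$. Finally, $\sup|a_n|=a_n(0)=\eta\tilde r_n$, and
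$$n\,\mathbb Ea_n(D_1)^2\le\eta^2\tilde r_n^2\,n\phi(h)\le C\eta^2<z^2v$$
for small $\eta$. ∎

## 7. Conclusion

Under (A1)–(A3), mixed smoothness carries information that the double kernel estimate does not use. With the uniform version (A5) of (H2), the best possible improvement amounts to multiplying the Bernoulli variance by $(\Lambda/\Lambda_K)^{\rho+2}$. This factor is always below one and can be arbitrarily small. Under (A6), the improvement is a power of $n$, and the usual rate is attainable exactly when $p>l\rho$. We have not treated adaptation to the parameters of the classes, or exponentially small ball probabilities.

## References

1. Abramson, I. S. (1982). On bandwidth variation in kernel estimates: a square root law. Ann. Statist. 10, 1217–1223.
2. Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models. Econometrica 86, 655–683.
3. Bulinski, A. and Suquet, C. (2001). Normal approximation for quasi-associated random fields. Statist. Probab. Lett. 54, 215–226.
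4. Chagny, G. and Roche, A. (2014). Adaptive and minimax estimation of the cumulative distribution function given a functional covariate. Electron. J. Stat. 8, 2352–2404.
5. Daoudi, H. and Mechab, B. (2019). Asymptotic normality of the kernel estimate of the conditional distribution function for quasi-associated data. Pak. J. Stat. Oper. Res. 15, 999–1015.
6. Donoho, D. L. (1994). Statistical estimation and optimal recovery. Ann. Statist. 22, 238–270.
7. Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. Ann. Statist. 19, 668–701.
8. Douge, L. (2010). Théorèmes limites pour des variables quasi-associées hilbertiennes. Ann. I.S.U.P. 54, 51–60.
9. Douge, L. (2018). Nonparametric regression estimation for quasi-associated Hilbertian processes. arXiv:1805.02422.
10. Ezzahrioui, M. and Ould-Saïd, E. (2008). Asymptotic results of a nonparametric conditional quantile estimator for functional time series. Comm. Statist. Theory Methods 37, 2735–2759.
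11. Ferraty, F., Laksaci, A. and Vieu, P. (2006). Estimating some characteristics of the conditional distribution in nonparametric functional models. Stat. Inference Stoch. Process. 9, 47–76.
12. Ferraty, F. and Vieu, P. (2006). Nonparametric Functional Data Analysis. Springer.
13. Hansen, B. E. (2004). Nonparametric estimation of smooth conditional distributions. Working paper, University of Wisconsin.
14. Newman, C. M. (1984). Asymptotic independence and limit theorems for positively and negatively dependent random variables. IMS Lecture Notes Monogr. Ser. 5, 127–140.
15. Sacks, J. and Ylvisaker, D. (1978). Linear estimation for approximately linear models. Ann. Statist. 6, 1122–1137.
16. Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. Soviet Math. Dokl. 4, 240–243.
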